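# Invariances of stationary lattice fields without moments, with applications to sparsity and level crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strictly stationary random fields on $\mathbb Z^d$ whose paths are invariant under finite linear combinations of translations. No moment is assumed, so there may be no covariance kernel. We attach to every stationary field a spectrum, which extends the support of the spectral measure, and prove that invariances constrain it exactly as in the Gaussian case. We then prove spectral synthesis for finite unions of cosets of closed subgroups of the torus. Consequently, any periodicity, additivity or ANOVA sparsity that a system of such invariances imposes on stationary Gaussian fields is imposed on all stationary fields. We also obtain a sharp bound on level crossings, valid for every such system. For curved spectra, exact synthesis is proved only under a moment of order $2d/(d+2)$.

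## 1. Introduction

In spatial statistics and Gaussian process regression, structural knowledge about a function is usually encoded in a covariance kernel. Ginsbourger, Roustant and Durrande [1] showed that this is legitimate well beyond the Gaussian case: a centred square-integrable field is invariant under a combination of composition operators if and only if its kernel is argumentwise invariant. Symmetry and additivity are properties of this kind. Many models of interest, such as stable fields, have no kernel. It is natural to ask whether conclusions drawn from kernels remain valid for them.

The question becomes substantial when pathwise invariance is combined with invariance in distribution. A stationary second-order field that solves a linear difference equation has its spectral measure on the zero set of the transfer function. Its paths may therefore have many invariances that do not follow algebraically from the equation. The argument rests on a variance computation, and its analogue for differential operators is false without moments: Weiss [2] constructed non-constant stationary random entire functions (see also [3]).

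On lattices, the best studied case is the Laplacian. Levine, Murugan, Peres and Ugurcan [4] asked when a stationary harmonic function must be constant. Constancy on $\mathbb Z^2$ follows from the work of Buhovsky, Logunov, Malinnikova and Sodin [5]. Bou-Rabee [6] recently proved it in every dimension, and this is the closest earlier result to ours. There the zero set is a single point, and the solutions turn out to have bounded paths. Properties such as additivity correspond to zero sets of positive dimension. Stationary solutions can then have arbitrarily heavy tails and arbitrarily fast growth, so the Fourier transform of a path need not be defined.

We first establish that every strictly stationary field on $\mathbb Z^d$ nevertheless has a spectrum, and that this spectrum lies in the zero set of every finite filter annihilating the field (Theorem 1). Nothing is assumed about the filter or the tails. We then prove a converse for *flat* sets, that is, finite unions of cosets of closed subgroups: a filter that vanishes on a flat set containing the spectrum annihilates the field (Theorem 2). Thus the periodicity and sparsity forced by an arbitrary system of filters can be decided on Gaussian fields alone. For curved sets we prove the converse only under a moment of order $2d/(d+2)$, and it remains open without moments.

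Section 2 constructs the spectrum and proves Theorem 1. Section 3 returns from the spectrum to the paths. Section 4 gives applications and shows the limits of the framework. Section 5 concludes.

## 2. Invariance under combinations of translations

### 2.1. Motivations

Fields are complex-valued and indexed by $\mathbb Z^d$. We work on a standard probability space with a measure-preserving action $(t_x)_{x\in\mathbb Z^d}$, and call $Z$ *stationary* if $Z_x=Z_0\circ t_x$. Every strictly stationary field has this form on its canonical space. Ergodicity is not assumed, and equalities between fields hold almost surely. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries its Haar probability measure, written $d\theta$ or $|\cdot|$.

**Definition 1.** A *filter* is a finite sum $T=\sum_h a_hS_h$, where $a_h\in\mathbb C$ and $(S_hZ)_x=Z_{x+h}$. Its transfer function is $\widehat T(\theta)=\sum_ha_he^{ih\cdot\theta}$. A *system* $\mathcal T$ is any set of filters, and its zero set is
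$$\Lambda(\mathcal T)=\{\theta\in\mathbb T^d:\widehat T(\theta)=0\text{ for all }T\in\mathcal T\}.$$
A field $Z$ is a *solution* if $TZ=0$ for all $T\in\mathcal T$.

In the terminology of [1], a solution is invariant under the combinations of composition operators $\mathrm{Id}-T$, whose symbols are translations.

A square-integrable stationary field has a spectral measure $\mu$, defined by $\mathbb E[Z_x\overline{Z_0}]=\int e^{ix\cdot\theta}d\mu(\theta)$. Since $\mathbb E|(TZ)_0|^2=\int|\widehat T|^2d\mu$, the kernel criterion of [1] takes the following familiar form.

**Proposition 1.** *A square-integrable stationary field solves $\mathcal T$ if and only if its spectral measure is carried by $\Lambda(\mathcal T)$.*

For $\theta\in\Lambda(\mathcal T)$ and a circular Gaussian variable $\zeta$, the field $\zeta e^{ix\cdot\theta}$ is a stationary solution. Hence a filter $R$ annihilates all stationary Gaussian solutions exactly when $\widehat R$ vanishes on $\Lambda(\mathcal T)$.

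**Example 1.** Write $S_i$ for the unit translation in direction $i$, and let $L_i=2-S_i-S_i^{-1}$. On $\mathbb Z^3$, consider
$$T=L_1L_2+L_1L_3+L_2L_3 .$$
Its zero set is the union of the three coordinate circles, so its stationary Gaussian solutions are additive. This is not an algebraic consequence of the equation, since $(-1)^{x_1+x_2}(2+\sqrt3)^{x_3}$ is also a solution. Nor do stationary solutions obey any common growth bound: $\xi^1_{x_1}+\xi^2_{x_2}+\xi^3_{x_3}$ is one for any i.i.d. array $(\xi^i_n)$. Corollary 2 will show that every stationary solution is additive.

### 2.2. A detour through random operators

We view a field as a random multiplication operator. Let $U_h$ denote the translation $S_h$ acting on $\ell^2(\mathbb Z^d)$. Let $\mathcal M$ be the algebra of essentially bounded random operators $a$ on $\ell^2(\mathbb Z^d)$ such that $a(t_h\omega)=U_ha(\omega)U_h^*$ for all $h$. Write $a(x,y)$ for the matrix entries, and set $\tau(a)=\mathbb E\,a(0,0)$. We use two standard facts.

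1. $\mathcal M$ is a von Neumann algebra and $\tau$ is a faithful normal tracial state. Spectral projections and infima of projections are computed for each $\omega$ separately. Projections satisfy $\tau(p\wedge p')\ge\tau(p)+\tau(p')-1$. See [7, Chapters IV–V].

2. The closed densely defined operators affiliated with $\mathcal M$ form a Hausdorff topological algebra $\widetilde{\mathcal M}$ under *convergence in measure*. Here $a_n\to0$ means that, for each $s>0$, there are projections $p_n\in\mathcal M$ with $\tau(p_n)\to0$ and $\|a_n(1-p_n)\|\le s$. The space $L^2(\mathcal M,\tau)$ embeds continuously in $\widetilde{\mathcal M}$. See [8].

Multiplication by a stationary field $Z$ defines an element $M_Z\in\widetilde{\mathcal M}$, whatever the tails of $Z$. The map $Z\mapsto M_Z$ is an injective algebra homomorphism, and it turns convergence in probability into convergence in measure. Moreover,
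$$M_{TZ}=\sum_ha_hU_hM_ZU_h^*. \tag{1}$$

For a Borel set $A\subset\mathbb T^d$, let $e_A$ be the orthogonal projection onto the sequences $u(x)=\int_A\widehat u(\theta)e^{ix\cdot\theta}d\theta$ with $\widehat u\in L^2(A)$. It belongs to $\mathcal M$, commutes with every $U_h$, and has diagonal entries $|A|$.

### 2.3. The spectrum of a stationary field

The next definition adapts Arveson's notion of the support of an operator [9].

**Definition 2.** The *spectrum* $\sigma(Z)$ is the complement of the union of the sets $A-B$, taken over all open $A,B\subset\mathbb T^d$ with $e_AM_Ze_B=0$. It is a closed set.

**Proposition 2.** *Let $Y$, $Z$ and $Z^n$ be stationary fields.*

- *(i) If $A,B$ are Borel sets and $(A-B)\cap\sigma(Z)=\emptyset$, then $e_AM_Ze_B=0$. In particular, $\sigma(Z)=\emptyset$ implies $Z=0$.*
- *(ii) We have $\sigma(TZ)\subset\sigma(Z)$ for every filter $T$, as well as $\sigma(Y+Z)\subset\sigma(Y)\cup\sigma(Z)$ and $\sigma(YZ)\subset\sigma(Y)+\sigma(Z)$.*
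- *(iii) If $Z^n\to Z$ in probability and every $\sigma(Z^n)$ lies in a closed set $F$, then $\sigma(Z)\subset F$.*
- *(iv) If $Z$ is square-integrable, $\sigma(Z)$ is the support of its spectral measure.*

*Proof.* (i) Conjugation by the multiplication operator $e^{ix\cdot\eta}$ is a trace-preserving automorphism of $\mathcal M$. Its extension to $\widetilde{\mathcal M}$ fixes $M_Z$ and sends $e_A$ to $e_{A+\eta}$. So every pair $(\theta,\theta')$ with $\theta-\theta'\notin\sigma(Z)$ has a product neighbourhood $A'\times B'$ with $e_{A'}M_Ze_{B'}=0$.

If $A$ and $B$ are compact, partition them into finitely many Borel pieces so small that each product of pieces lies in such a neighbourhood, and sum. In general, approximate $A$ and $B$ from within by compact sets. The corresponding projections converge in measure. The last assertion is the case $A=B=\mathbb T^d$.

(ii) The first two inclusions follow from (1) and (i). For closed $B$, (i) gives $M_Ze_B=e_{B+\sigma(Z)}M_Ze_B$. Applying this twice,
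$$M_{YZ}e_B=e_{B+\sigma(Y)+\sigma(Z)}M_{YZ}e_B .$$
Taking for $B$ a small cube about $0$ gives the third inclusion.

(iii) If $(A-B)\cap F=\emptyset$, pass to the limit in $e_AM_{Z^n}e_B=0$.

(iv) For bounded $Z$, the trace property and Parseval's identity give
$$\|e_AM_Ze_B\|_{L^2(\mathcal M,\tau)}^2=\sum_xe_A(0,x)\,e_B(x,0)\,\mathbb E[Z_x\overline{Z_0}]=\int|A\cap(B+\theta)|\,d\mu(\theta).$$
The sequence $e_A(0,x)e_B(x,0)$ is summable, so the identity extends to square-integrable $Z$ by truncation. For open $A$ and $B$, the integrand is positive exactly on $A-B$. ∎

The spectrum can also be described using only bounded fields and their kernels. This relies on a band-limited cut-off that removes all large values.

**Proposition 3.** *Let $Z$ be stationary, $K>0$ and $0<\delta\le\pi$. There is a stationary field $\phi$ with values in $[0,1]$ such that $\phi_x=0$ whenever $|Z_x|>K$, and*
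$$\sigma(\phi)\subset[-2\delta,2\delta]^d,\qquad \mathbb E\phi_0\ge1-(\pi/\delta)^d\,\mathbb P(|Z_0|>K).$$
*Consequently, a closed set $F$ contains $\sigma(Z)$ if and only if, for every neighbourhood of $F$, $Z$ is a limit in probability of bounded stationary fields whose spectral measures are carried by that neighbourhood.*

*Proof.* Put $A=[-\delta,\delta]^d$, and define
$$p=e_A\wedge M_{1_{\{|Z|\le K\}}},\qquad \phi_x=p(x,x)/|A|.$$
Then $0\le\phi\le1$, and $\phi$ vanishes where $|Z|>K$. The bound on $\mathbb E\phi_0$ follows from $\tau(p)\ge|A|-\mathbb P(|Z_0|>K)$.

Fix $\omega$ and an orthonormal basis $(u_j)$ of the range of $p$. Then $|A|\phi=\sum_j|u_j|^2$, and each $|u_j|^2$ has its frequencies in $A-A$. By dominated convergence, $\phi$ is annihilated by every summable convolution whose transfer function vanishes on $A-A$. Its spectral measure is therefore carried by $A-A$.

The field $\phi Z$ is bounded, and its spectrum lies in $\sigma(Z)+[-2\delta,2\delta]^d$. For fixed $\delta$, it tends to $Z$ in probability as $K\to\infty$. This proves one direction of the last assertion. The other follows from Proposition 2(iii) and (iv). ∎

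### 2.4. The spectrum of an invariant field

**Theorem 1.** *Let $\mathcal T$ be any system of filters on $\mathbb Z^d$. Every stationary solution $Z$, with no moment assumption, satisfies*
$$\sigma(Z)\subset\Lambda(\mathcal T).$$

Large values must be removed exactly, since we have no bound on them. We do this with a polynomial of low degree that vanishes at their sites. Finding such a polynomial by counting dimensions is the usual first step of the polynomial method [10], and polynomial arguments already play a central role in [5]. Step 2 uses Landau's eigenvalue count [11].

*Proof.* Let $TZ=0$ and $\widehat T(\theta_0)\ne0$. We show that $\theta_0\notin\sigma(Z)$.

Let $P=\sum_h b_hS_h$ be the filter with $\widehat P=|\widehat T|^2/\max|\widehat T|^2$. Then $PZ=0$ and $0\le\widehat P\le1$. Choose an integer $r\ge1$ such that $b_h=0$ for $|h|_\infty>r$. Set
$$\gamma=\frac{\widehat P(\theta_0)}3,\qquad \delta=\frac{\gamma}{6edr},\qquad A=\{\widehat P>2\gamma\},\qquad B=(-\delta,\delta)^d .$$
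Since $\theta_0\in A-B$, it suffices to prove that $e_AM_Ze_B=0$. Below, $n$ is a large integer, $L=rn$, $k=\lfloor\gamma n\rfloor$, and $Q_L=[-L,L]^d\cap\mathbb Z^d$.

*Step 1: a filter that annihilates polynomial multiples of $Z$.* If $Pz=0$ and $q$ is a polynomial, then
$$P(qz)=\sum_hb_h\,(S_hq-q)\,S_hz .$$
Each $S_hz$ is again annihilated by $P$, and $S_hq-q$ has lower degree than $q$. By induction, $P^{k+1}(qZ)=0$ whenever $\deg q\le k$. The filter
$$G=\sum_{j=k+1}^n\binom njP^j(\mathrm{Id}-P)^{n-j}$$
therefore satisfies
$$G(qZ)=0\qquad\text{whenever }\deg q\le k. \tag{2}$$

It involves only translations by vectors of $Q_L$. Also, $\widehat G(\theta)$ is the probability that a binomial variable with parameters $n$ and $\widehat P(\theta)$ exceeds $k$. Hence $0\le\widehat G\le1$. By Chebyshev's inequality, $\widehat G\ge1/2$ on $A$ for large $n$, so that
$$\|e_Ag\|\le2\|Gg\|\qquad(g\in\ell^2). \tag{3}$$

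*Step 2: many localized vectors.* Fix $0<s<K$, and put
$$Y=Z1_{\{|Z|\le K\}},\qquad a=e_AM_Ye_B\in\mathcal M,\qquad \eta=\frac s{4K}.$$
Let $p$ be the spectral projection of $a^*a$ on $(s^2,\infty)$. Then $p\le e_B$ and $\|a(1-p)\|\le s$, while $\|au\|\ge s\|u\|$ on the range of $p$.

Let $\lambda_i\in(0,1]$ be the nonzero eigenvalues of the finite-rank operator $p1_{Q_L}p$. We have
$$\mathbb E\sum_i\lambda_i=|Q_L|\,\tau(p),\qquad 
\mathbb E\sum_i\lambda_i(1-\lambda_i)=\sum_{x\in Q_L,\ y\notin Q_L}\mathbb E|p(x,y)|^2=o(|Q_L|).$$
The last estimate holds because $\mathbb E|p(x,y)|^2$ is a summable function of $x-y$.

Let $V$ be the span of the eigenvectors with $\lambda_i\ge1-\eta^2$. Since $\sum_i\lambda_i\le\dim V+\eta^{-2}\sum_i\lambda_i(1-\lambda_i)$,
$$\mathbb E\dim V\ge(\tau(p)-o(1))\,|Q_L|. \tag{4}$$
Every unit vector $u\in V$ lies in the range of $p$ and satisfies $\|1_{Q_L^c}u\|\le\eta$.

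*Step 3: $V$ cannot be large.* We claim that, for $n$ above a deterministic threshold,
$$\dim V\le\#\{x\in Q_{3L}:|Z_x|>K\}. \tag{5}$$
Each $u\in V$ has its frequencies in $B$. Define the polynomial
$$q_u(x)=\int_B\widehat u(\theta)\sum_{j=0}^k\frac{(ix\cdot\theta)^j}{j!}\,d\theta ,$$
which depends linearly on $u$. For $\|u\|=1$ and $x\in Q_{3L}$, Taylor's formula gives
$$|u(x)-q_u(x)|\le\frac{(3dL\delta)^{k+1}}{(k+1)!}\le\Big(\frac{3edL\delta}{k+1}\Big)^{k+1}\le2^{-k}.$$

Suppose that (5) fails. Then there is a unit vector $u\in V$ such that $q_u$ vanishes at every site of $Q_{3L}$ where $|Z|>K$. Put
$$g=1_{Q_{3L}}\,q_uZ=1_{Q_{3L}}\,q_uY,\qquad \eta_n=\eta+2^{-k}|Q_{3L}|^{1/2}.$$
The second expression for $g$ gives
$$\|g-Yu\|\le K\eta_n,\qquad \|1_{Q_L^c}\,g\|\le K\eta_n .$$

The first expression and (2) show that $Gg=0$ on $Q_{2L}$. Outside $Q_{2L}$, the sequence $Gg$ coincides with $G(1_{Q_L^c}g)$. As $G$ is a contraction on $\ell^2$, we get $\|Gg\|\le K\eta_n$. By (3),
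$$s\le\|au\|=\|e_A(Yu)\|\le\|Yu-g\|+2\|Gg\|\le3K\eta_n .$$
The right side tends to $3s/4$, which is a contradiction for large $n$. This proves (5).

*Step 4: conclusion.* Take expectations in (5), use (4), and let $n\to\infty$. We obtain
$$\tau(p)\le3^d\,\mathbb P(|Z_0|>K).$$
Since $s>0$ was arbitrary, $a\to0$ in measure as $K\to\infty$. On the other hand $Y\to Z$ in probability, so $a\to e_AM_Ze_B$. Hence $e_AM_Ze_B=0$. ∎

Together with Proposition 3, this shows that every stationary solution is a limit in probability of bounded stationary fields whose spectral measures lie arbitrarily close to $\Lambda(\mathcal T)$.

## 3. From the spectrum back to the paths. Focus on flat sets

We now ask whether a filter that vanishes on $\sigma(Z)$ annihilates $Z$. This is a problem of spectral synthesis. For bounded functions on $\mathbb R^3$, the analogous statement fails for the sphere, by Schwartz's example [12, Chapter 7]. Here there is the further difficulty that infinite convolutions of $Z$ need not exist.

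### 3.1. Two-term filters

For $h\in\mathbb Z^d$ and $|c|=1$, we call $S_h-c$ a *two-term filter*. Its zero set is $H(h,c)=\{\theta:e^{ih\cdot\theta}=c\}$.

**Proposition 4.** *If $Z$ is stationary, $F$ is closed and $\sigma(Z)\subset H(h,c)\cup F$, then $\sigma((S_h-c)Z)\subset F$.*

*Proof.* Take open sets $A,B$ with $(A-B)\cap F=\emptyset$, and put $a=e_AM_Ze_B$. Partition the unit circle into $n$ half-open arcs $C_j$ of equal length, and choose $\lambda_j\in C_j$. Set
$$A_j=\{\theta:e^{ih\cdot\theta}\in cC_j\},\qquad B_j=\{\theta:e^{ih\cdot\theta}\in C_j\}.$$
For $j\ne l$, the set $(A\cap A_j)-(B\cap B_l)$ meets neither $H(h,c)$ nor $F$. Proposition 2(i) gives $e_{A_j}ae_{B_l}=0$. Thus $e_{A_j}a=ae_{B_j}$ for every $j$, and
$$\Big(\sum_j\lambda_je_{A_j}\Big)a=a\Big(\sum_j\lambda_je_{B_j}\Big).$$
As $n\to\infty$, the two sums converge in norm to $\bar cU_h$ and $U_h$. Hence $U_haU_h^*=ca$. By (1), this says that $e_AM_{(S_h-c)Z}e_B=0$. ∎

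### 3.2. Synthesis on flat sets

**Definition 3.** A subset of $\mathbb T^d$ is *flat* if it is a finite union of cosets of closed subgroups. The cosets may have different dimensions and may intersect.

**Theorem 2.** *Let $Z$ be a stationary field on $\mathbb Z^d$, with no moment assumption, whose spectrum is contained in a flat set $F$. Then $RZ=0$ for every filter $R$ whose transfer function vanishes on $F$.*

Proposition 4 handles products of two-term filters. The remaining difficulty lies where the cosets meet. We resolve it by dilating a filter, which does not change its number of terms. Dilated annihilators are used in a different way by Kari and Szabados [13].

*Proof.* If $F$ is empty then $Z=0$, so assume otherwise. Let $\mathcal R$ be the ring of filters, a Laurent polynomial ring. The commutative algebra used below is in [14]. Write $F=F_1\cup\dots\cup F_m$, where
$$F_j=\{\theta:e^{ih\cdot\theta}=e^{ih\cdot\theta_j}\text{ for all }h\in\Gamma_j\}$$
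and $\Gamma_j$ is a subgroup of $\mathbb Z^d$. Let $I_j$ be the ideal of filters vanishing on $F_j$. It is generated by the filters $S_h-e^{ih\cdot\theta_j}$ with $h\in\Gamma_j$, because characters from distinct classes modulo $\Gamma_j$ are linearly independent on $F_j$.

For any choice of $h_j\in\Gamma_j$, we have $\sigma(Z)\subset\bigcup_jH(h_j,e^{ih_j\cdot\theta_j})$. Applying Proposition 4 $m$ times, and then Proposition 2(i), gives
$$I_1\cdots I_m\,Z=0. \tag{6}$$
We must show that the finitely generated module $N=(I_1\cap\dots\cap I_m)Z$ is zero. Suppose it is not.

*Step 1: localization.* Let $\mathfrak p$ be a prime ideal minimal over the annihilator of $N$. Then $N_{\mathfrak p}$ is nonzero and is annihilated by a power of $\mathfrak p$. By (6), the set $J=\{j:I_j\subset\mathfrak p\}$ is nonempty.

By the Nullstellensatz, the Laurent polynomials in $\mathfrak p$ have a common zero $\zeta\in(\mathbb C\setminus\{0\})^d$. It satisfies $\zeta^h=e^{ih\cdot\theta_j}$ for $h\in\Gamma_j$ and $j\in J$. The vector $\theta_*$ of arguments of $\zeta$ therefore belongs to $F_j$ for every $j\in J$.

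Put $\widetilde S_h=e^{-ih\cdot\theta_*}S_h$ and $\Gamma=\sum_{j\in J}\Gamma_j$. Let $\mathcal R_0$ be the ring spanned by the $\widetilde S_h$ with $h\in\Gamma$, and consider its ideals
$$\mathfrak b_j=(\widetilde S_h-1:h\in\Gamma_j),\qquad \mathfrak b=\bigcap_{j\in J}\mathfrak b_j,\qquad \mathfrak m=\sum_{j\in J}\mathfrak b_j=(\widetilde S_h-1:h\in\Gamma).$$
For $j\in J$ we have $I_j=\mathfrak b_j\mathcal R$, so $\mathfrak b\subset\mathfrak m\subset\mathfrak p$. Since $\mathcal R$ is a free $\mathcal R_0$-module, $\bigcap_{j\in J}I_j=\mathfrak b\mathcal R$. The other ideals $I_j$ become the unit ideal at $\mathfrak p$. Hence $N_{\mathfrak p}=\mathfrak b\,(\mathcal RZ)_{\mathfrak p}$.

Clearing denominators, we find an integer $n$ and a filter $D\notin\mathfrak p$ such that the stationary field $Y=DZ$ satisfies
$$\mathfrak m^n\mathfrak b\,Y=0,\qquad \mathfrak b\,Y\ne0. \tag{7}$$
Let $R\in\mathfrak b$ and $h\in\Gamma$. Then $(\widetilde S_h-1)^nRY=0$, so Theorem 1 gives $\sigma(RY)\subset H(h,e^{ih\cdot\theta_*})$. Proposition 4, applied with the empty closed set, gives $(\widetilde S_h-1)RY=0$. Thus
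$$\mathfrak m\mathfrak b\,Y=0. \tag{8}$$

*Step 2: dilation.* Let $\psi$ be the algebra endomorphism of $\mathcal R_0$ defined by $\psi(\widetilde S_h)=\widetilde S_{2h}$. It maps each $\mathfrak b_j$ into itself, and hence also $\mathfrak b$, $\mathfrak m$ and $\mathfrak{mb}$. The identity
$$\widetilde S_{2h}-1=2(\widetilde S_h-1)+(\widetilde S_h-1)^2$$
shows that $(\psi-2^l)\mathfrak m^l\subset\mathfrak m^{l+1}$ for all $l\ge1$.

By the Artin–Rees lemma, $\mathfrak b\cap\mathfrak m^{\nu+1}\subset\mathfrak{mb}$ for some $\nu\ge1$. Since $\mathfrak b\subset\mathfrak m$, the operator $\prod_{l=1}^{\nu}(\psi-2^l)$ vanishes on the vector space $\mathfrak b/\mathfrak{mb}$. This space is therefore spanned by eigenvectors of $\psi$, with eigenvalues among $2,4,\dots,2^\nu$.

Let $R=\sum_ha_h\widetilde S_h\in\mathfrak b$ represent an eigenvector with eigenvalue $2^l$. By (8), for every $k\ge1$,
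$$2^{lk}\,|(RY)_0|=\big|\big((\psi^kR)Y\big)_0\big|\le\sum_h|a_h|\,|Y_{2^kh}| .$$
The right side has a fixed number of terms, and the law of each term is independent of $k$. It is therefore bounded in probability. Letting $k\to\infty$ gives $RY=0$. With (8), this yields $\mathfrak bY=0$, contradicting (7). ∎

**Corollary 1.** *Let $\mathcal T$ be a system and $R$ a filter. Assume either that $\Lambda(\mathcal T)$ is flat, or that $R$ is a product of two-term filters. The following are equivalent:*

- *(i) $RZ=0$ for every stationary Gaussian solution of $\mathcal T$;*
- *(ii) $\widehat R=0$ on $\Lambda(\mathcal T)$;*
- *(iii) $RZ=0$ for every stationary solution of $\mathcal T$.*

*Proof.* Section 2.1 shows that (i) and (ii) are equivalent, and (iii) clearly implies (i). Assume (ii), and let $Z$ be a stationary solution. Theorem 1 gives $\sigma(Z)\subset\Lambda(\mathcal T)$. Apply Theorem 2 with $F=\Lambda(\mathcal T)$ in the first case and $F=\{\widehat R=0\}$ in the second. ∎

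### 3.3. Curved sets under a moment condition

For general sets we obtain synthesis under a moment of order less than two. In the plane, a finite mean suffices. The proof follows the Beurling–Pollard argument [15], with Proposition 3 supplying the cut-off.

**Proposition 5.** *Let $Z$ be stationary with $\mathbb E|Z_0|^\alpha<\infty$, where $\alpha=2d/(d+2)$. A filter $R$ annihilates $Z$ if and only if $\widehat R=0$ on $\sigma(Z)$.*

*Proof.* Necessity is Theorem 1. For sufficiency, take $\phi$ from Proposition 3 with $\delta=K^{-\alpha/d}$, and let $K\to\infty$. Since $K^\alpha\,\mathbb P(|Z_0|>K)\to0$, we have $\phi\to1$ in probability. Hence $R(\phi Z)\to RZ$ in probability.

As $\widehat R$ is Lipschitz, $|\widehat R|\le C\delta$ on $\sigma(\phi Z)$. Moreover $\delta^2=K^{\alpha-2}$. Therefore
$$\mathbb E|(R(\phi Z))_0|^2\le C^2K^{\alpha-2}\,\mathbb E\big[|Z_0|^21_{\{|Z_0|\le K\}}\big].$$
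The right side tends to zero by dominated convergence. ∎

## 4. Applications

### 4.1. Fields with additive or sparse paths

Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,d\}$, closed under taking subsets. A function is *$\mathcal S$-sparse* if it has the form $\sum_{I\in\mathcal S}f_I(x_I)$. Additivity is the case where $\mathcal S$ consists of the sets with at most one element. Put $\mathbb T^I=\{\theta:\theta_i=0\text{ for }i\notin I\}$.

**Corollary 2.** *For any system $\mathcal T$, the following are equivalent:*

- *(i) every stationary Gaussian solution has $\mathcal S$-sparse paths;*
- *(ii) $\Lambda(\mathcal T)\subset\bigcup_{I\in\mathcal S}\mathbb T^I$;*
- *(iii) every stationary solution has $\mathcal S$-sparse paths.*

*In this case, every stationary solution has the law of a sum $\sum_{I\in\mathcal S}Z^I$ of jointly stationary fields, where $Z^I_x$ depends only on $x_I$.*

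*Proof.* We use the decomposition anchored at a point $w\in\mathbb Z^d$ (see [16]):
$$f=\sum_{I\subset\{1,\dots,d\}}f^{I,w},\qquad f^{I,w}(x)=\sum_{J\subset I}(-1)^{|I\setminus J|}f(x_J,w_{J^c}).$$
Put $\Delta_I=\prod_{i\in I}(S_i-1)$. By telescoping, $f^{I,w}(x)$ is a finite signed sum of values of $\Delta_If$. It follows that $f$ is $\mathcal S$-sparse if and only if $\Delta_If=0$ for all $I\notin\mathcal S$. The common zero set of these filters is $\bigcup_{I\in\mathcal S}\mathbb T^I$. Corollary 1 gives the equivalences.

Now choose $w$ uniformly in $Q_L$, independently of a stationary solution $Z$. Each $Z^{I,w}_x$ is a signed sum of at most $2^d$ variables distributed as $Z_0$. So the joint laws of the fields $(Z^{I,w})_{I\in\mathcal S}$ form a tight family as $L$ varies.

Translating these fields by $h$ has the same effect on their joint law as replacing $w$ by $w-h$. This effect tends to zero in total variation as $L\to\infty$. Any weak limit is therefore jointly stationary. Its component indexed by $I$ depends only on $x_I$, and its sum has the law of $Z$. ∎

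**Example 2.** For $0\le m<d$, let
$$T_m=\sum_{|I|=m+1}\ \prod_{i\in I}L_i .$$
All terms have nonnegative transfer functions. Hence $\widehat T_m(\theta)=0$ exactly when $\theta$ has at most $m$ nonzero coordinates. So a stationary field solves the single equation $T_mZ=0$ if and only if its paths are sums of functions of at most $m$ variables. The case $m=0$ is Bou-Rabee's theorem [6], and $m=1$ settles Example 1.

### 4.2. Level crossings

Theorem 1 also has quantitative consequences for curved zero sets. The following bound, in the spirit of Rice's formula, does not depend on the distribution of the field.

**Corollary 3.** *Let $Z$ be a real stationary solution of any system $\mathcal T$. For $h\in\mathbb Z^d$, put*
$$\beta=\max\{\operatorname{dist}(h\cdot\theta,2\pi\mathbb Z):\theta\in\Lambda(\mathcal T)\cup\{0\}\}.$$
*Then, for every level $t\in\mathbb R$,*
$$\mathbb P(Z_0<t<Z_h)\le\frac{\beta}{2\pi}.$$
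*If the filters have real coefficients, some stationary solution attains the bound.*

*Proof.* Two consecutive steps cannot both be upcrossings, which settles the case $\beta=\pi$. Otherwise, fix $\beta<\beta'<\beta''<\pi$. By Theorem 1, $\sigma(Z-t)\subset\Lambda(\mathcal T)\cup\{0\}$. By Proposition 3, $Z-t$ is a limit in probability of bounded real stationary fields $Y$ for which $(Y_{nh})_{n\in\mathbb Z}$ has its spectral measure in $[-\beta',\beta']$.

Choose a smooth, real, even function $\chi$ that equals $1$ on $[-\beta',\beta']$ and is supported in $[-\beta'',\beta'']$. Define
$$\Phi(z)=\sum_nY_{nh}\,\frac1{2\pi}\int_{\mathbb R}\chi(s)e^{i(z-n)s}\,ds .$$
This function is entire and real on the real axis. It satisfies $|\Phi(z)|\le Ce^{\beta''|\operatorname{Im}z|}$, and $\Phi(n)=Y_{nh}$ almost surely.

By the ergodic theorem, the integers $n$ with $Y_{nh}<0<Y_{(n+1)h}$ have a density $\rho$, and $\mathbb E\rho=\mathbb P(Y_0<0<Y_h)$. Suppose that $\rho>0$, so that $\Phi\not\equiv0$. Each upcrossing gives a zero of $\Phi$, and there is another zero between successive upcrossings. The number $N(s)$ of zeros in $|z|\le s$ is thus at least $(4\rho-o(1))s$. Jensen's formula gives
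$$(4\rho-o(1))\,r\le\int_1^r\frac{N(s)}s\,ds\le\frac{2\beta''}{\pi}\,r+O(1).$$
Hence $\rho\le\beta''/(2\pi)$. Take expectations, let $Y\to Z-t$, and let $\beta''\downarrow\beta$.

For $\beta>0$, equality holds at $t=0$ for $Z_x=\cos(x\cdot\theta+\Theta)$, where $\theta$ attains the maximum and $\Theta$ is uniform on the circle. For $\beta=0$ there is nothing to prove. ∎

### 4.3. Scope of the results

**Remark 1.** Let $(Z^1,\dots,Z^n)$ be jointly stationary and annihilated by a matrix of filters. By Cramer's rule, each component is annihilated by all $n\times n$ minors. The results above therefore apply to each component, with $\Lambda$ the set where the transfer matrix is not injective.

Arbitrary linear consequences of a matrix system do not transfer, however. Consider a vector field on $\mathbb Z^2$ whose divergence is constant in space. For stationary second-order fields this constant must vanish, whereas Tsirelson [17] constructed a stationary vector field with divergence $1$.

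Weiss's example [2] shows that filters cannot be replaced by differential operators. The next example shows that $\mathbb Z^d$ cannot be replaced by an arbitrary solvable group.

**Example 3.** Give $\{0,1\}^{\mathbb Z}$ the fair product measure. Let $a$ be the shift $(a\omega)_n=\omega_{n-1}$, and let $b$ be $a$ followed by a flip of coordinate $1$. These maps generate the lamplighter group. Put
$$y(\omega)=\sum_{n\ge1}2^{-n}\omega_n,\qquad Z_x(\omega)=\frac1{\sin^2(\pi\,y(x\omega))}$$
for $x$ in this group. The law of $Z$ is invariant under right translations. The numbers $y(a\omega)$ and $y(b\omega)$ are $y(\omega)/2$ and $(y(\omega)+1)/2$ in some order, so the double-angle formula gives
$$Z_{ax}+Z_{bx}=4Z_x .$$
By the triangle inequality, every integrable stationary solution of this equation is zero. The field $Z$ is a nonzero one.

## 5. Concluding remarks and perspectives

For stationary lattice fields and combinations of translations, the support of the spectral measure keeps its role when the kernel no longer exists. Theorem 1 shows that every invariance constrains the spectrum as it does for Gaussian fields. Theorem 2 recovers exact path identities from any flat set containing the spectrum. In particular, a computation with Gaussian kernels decides which periodicities and which ANOVA sparsity a system of invariances imposes, however heavy the tails.

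The main question left open is whether Corollary 1 holds for all systems and all filters. For example, does $T^2Z=0$ imply $TZ=0$ for every stationary field when the zero set of $\widehat T$ is curved? Proposition 5 gives a positive answer under a moment of order $2d/(d+2)$. Without moments, we have neither a proof nor a counterexample. A second question concerns nilpotent groups of symbols, for which Step 1 in the proof of Theorem 1 would need a replacement.
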